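# Sharp Generalization Guarantees For Universal Graph Encoders With Sum Pooling

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for graph classification typically add up the outputs of all nodes, and it is natural to ask what this sum costs in generalization. For their single-layer universal graph encoder, Verma and Zhang bounded the generalization gap of SGD by $O(PN^{T+1}\lambda^{2T}/\sqrt m)$. Here $m$ is the number of training graphs, $N$ the graph size, $P$ the number of feature moments, $\lambda$ the norm of the graph filter and $T$ the number of iterations. We show that for step size $\eta$, a convex training loss and an activation with $\gamma$-Hölder derivative, the gap is with high probability of order at most
$$\frac{\eta T\lambda^2N^2P}{m}+\lambda\,N^{1-\gamma/2}P^{(3-\gamma)/4}\sqrt{\frac{\eta T}{m}}+\frac1{\sqrt m}.$$
The bound contains no logarithm of these parameters and no feature dimension. It allows every step size and extends to nonconvex losses. For sufficiently long multi-pass training we prove a worst-case lower bound that matches it up to a constant for each $\gamma\in[0,1)$, and up to $\sqrt{\log m}$ for $\gamma=1$.

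## 1 Introduction

Learning one embedding for a whole graph is a basic step in classifying molecules, proteins and social networks. The universal graph encoder of Verma and Zhang [1] filters several powers of the node features, applies an activation and sums over the nodes. Its generalization guarantee (Theorem 3 of [1]) comes from uniform stability. With regularity constants set to one, the leading term is
$$\frac{\eta PN^2\lambda^2}{\sqrt m}\sum_{t=0}^{T-1}(1+\eta N\lambda^2)^t. \tag{1}$$
This grows exponentially in $T$, so it does not reveal the true effect of graph size or of the number of moments.

We determine these effects. There are three obstacles. First, SGD on this model really is unstable, so the stability argument cannot simply be tightened. Second, activations such as ReLU have unbounded curvature, which rules out arguments based on the Hessian. Third, a bound that uses only the Lipschitz constant of the network cannot see that the exponents of $N$ and $P$ change with the smoothness of the activation.

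Our approach is to follow SGD with an auxiliary sequence that receives noisy measurements of its own error. This sequence stays close to SGD while carrying little information about the sample.

**Our contributions are the following.**

- We replace (1) by a bound that is linear in $T$ at order $1/m$ and grows like $\sqrt T$ at order $1/\sqrt m$. It holds under weaker assumptions than those of [1], and with high probability over both the data and SGD.
- We show how smoothness controls the cost of pooling. For a convex training loss, the coefficient of $\lambda\sqrt{\eta T/m}$ moves from $NP^{3/4}$ for Lipschitz activations to $\sqrt{NP}$ for smooth ones.
- We prove that all these exponents are optimal in the worst case.

## 2 Related Work

**Generalization of Graph Neural Networks**: The analysis in [1] builds on the stability bound for graph convolutional networks in [2]. Its extension to deep networks [3] is still exponential in $T$. Rademacher and PAC-Bayes bounds [4, 5, 6, 7] cover deep models and depend on weight norms. To compare, write $\tau=\eta TPN^2\lambda^2$. Uniform convergence over the ball that SGD can reach in $T$ steps gives order $\tau/\sqrt m$ for the present model.

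**Generalization of Gradient Methods**: For smooth convex objectives and small steps, the expected gap is $O(\tau/m)$ [8]. Amir, Livni and Srebro [9] treat nonsmooth convex generalized linear models by applying uniform convergence in a ball around the population trajectory. That work is the closest to our method. We replace its fixed center by one that depends weakly on the sample.

Richards and Rabbat [10] and Richards and Kuzborskij [11] observed that summing many smooth units makes the objective nearly convex. Here such weak-convexity estimates have the form $e^{O(\eta TN\lambda^2)}\tau/m$, which is strong for short runs only. For smooth nonconvex losses, Chen et al. [12] obtain square-root growth in time for gradient flow and linear growth for stochastic gradient flow. Clerico et al. [13] bound the gap using the Hessian trace along the trajectory and a density ratio of the random initialization.

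**Proof Techniques**: We use the paired samples of Steinke and Zakynthinou [14]. Auxiliary noisy iterates appear in [15], and lossy descriptions of a learned model in [16]. Sending the current error through a Gaussian channel is the idea of Schalkwijk and Kailath [17], and the channel capacity needed to stabilize a linear system is studied in [18]. Smaller borrowed steps are credited where they occur.

## 3 Generalization of the Universal Graph Encoder

**Basic Setup and Notations**: A sample $z=(G,\mathbf X,y)$ consists of a graph with at most $N$ nodes, a feature matrix whose rows lie in the unit ball of $\mathbb R^d$, and a label. The ego-graph normalization of [1] implies this condition on the rows. The graph filter satisfies $\|g(\mathbf L)\|_2\le\lambda$. Let $a_{np}$ be row $n$ of $g(\mathbf L)\mathbf X^{p}$, where the power is entrywise. Then
$$\sum_n\|a_{np}\|^2\le\lambda^2\|\mathbf X^p\|_F^2\le N\lambda^2. \tag{2}$$
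The single-layer encoder analyzed in [1] is
$$f(z,\theta)=\sum_{p=1}^P\sum_n\sigma(\langle a_{np},\theta_p\rangle),\qquad \theta=(\theta_1,\dots,\theta_P)\in\mathbb R^{Pd}.$$

The training samples $z_i\sim\mathcal D_i$, $i\le m$, are independent and may have different distributions. SGD starts from a point $\theta^0$ independent of the data. It draws independent uniform indices $I=(i_0,\dots,i_{T-1})$ and sets
$$\theta^{t+1}=\theta^t-\eta D(\theta^t,z_{i_t}),\qquad D(\theta,z)=\ell'(f(z,\theta),y)\,\nabla f(z,\theta).$$
Here $\nabla f$ is given by the chain rule, with fixed measurable choices of $\sigma'$ and $\ell'$ at kinks. The result is evaluated with a loss $\phi$:
$$R_{emp}=\frac1m\sum_i\phi(f(z_i,\theta^T),y_i),\qquad R=\frac1m\sum_i\mathbf E_{z\sim\mathcal D_i}\,\phi(f(z,\theta^T),y).$$

We assume the following for some $\gamma\in[0,1]$ and $\mu,\nu\ge0$.

- **(A1)** $\sigma$ is 1-Lipschitz, $|\sigma'|\le1$, and $|\sigma(b)-\sigma(a)-\sigma'(a)(b-a)|\le\nu|b-a|^{1+\gamma}$.
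- **(A2)** $|\ell'|\le1$ and $(\ell'(b,y)-\ell'(a,y))(b-a)\ge-\mu(b-a)^2$.
- **(A3)** $\phi(\cdot,y)$ is 1-Lipschitz with values in $[0,1]$.

Other Lipschitz constants and loss ranges reduce to these by rescaling. Sigmoid, tanh and softplus have $\gamma=1$, and ReLU has $\gamma=0$. Binary cross-entropy and the hinge loss have $\mu=0$. Up to rescaling, the hypotheses of [1] are the case $\gamma=1$, $\phi=\ell$, with $\mu$ the smoothness constant of $\ell$. Finally, put
$$B=\sqrt P\,N\lambda,\qquad \tau=\eta TB^2,\qquad \chi=\mu+\nu\,N^{-\gamma}P^{(1-\gamma)/2}.$$
By (2), $\|\nabla f\|\le B$, and hence $\|D\|\le B$.

### 3.1 Tracking the SGD Trajectory

The first result applies to any measurable update direction with $\|D\|\le B$ and
$$\langle D(\theta,z)-D(u,z),\theta-u\rangle\ge-(\theta-u)^\top M(u,z)(\theta-u)-\zeta \tag{3}$$
for all $\theta,u,z$. Here $\zeta\ge0$, and $M(u,z)\succeq0$ is measurable with trace at most $\rho$.

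Fix $\theta^0$ and $2m$ samples $z_i^+,z_i^-$. For $\epsilon\in\{\pm1\}^m$, run SGD on the training set $(z_i^{\epsilon_i})_{i\le m}$.

**Theorem 1 (SGD Trajectory Tracking).** *Let $K>0$ satisfy $\eta T\rho\le K\le T/128$. Let $E$ be a set containing at least a fraction $e^{-K}$ of all pairs $(\epsilon,I)$. There are two laws $\mathbb P,\mathbb Q$ for $(\epsilon,I)$ together with a random parameter vector $u$, such that:*

1. *under $\mathbb P$, $\epsilon$ is uniform and independent of $(I,u)$;*
2. *under $\mathbb Q$, $(\epsilon,I)$ is uniform on $E$;*
3. *$\mathrm{KL}(\mathbb Q\|\mathbb P)\le17K$, and*
$$\mathbf E_{\mathbb Q}\|\theta^T-u\|^2\le\frac{230\,\eta^2B^2T^2}{\min\{m,T\}}+4\eta T\zeta .$$

**Remarks**: The matrix $M$ costs information, while the slack $\zeta$ costs distance. A rough activation can be split between the two, even when its curvature is infinite. Balancing the split produces the exponents in $\chi$.

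### 3.2 Generalization Guarantee

**Theorem 2 (Universal Graph Encoder Upper Bound).** *Assume (A1)–(A3). For all $\eta,T,d$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over the data and SGD,*
$$|R-R_{emp}|\le\frac{43\,\tau}{m}+15\sqrt{\frac{6\chi\tau+\log(6/\delta)}{m}} .$$
*Also, with probability at least $1-\delta$ over the data alone,*
$$\mathbf E_{\rm sgd}|R-R_{emp}|\le\frac{43\,\tau}{m}+15\sqrt{\frac{6\chi\tau}{m}}+15\sqrt{\frac{2\log(7/\delta)}{m}} .$$

**Remarks**: The second statement has the form of Theorem 3 of [1]. For constant $\mu$ and $\nu$, the term $\sqrt{\chi\tau/m}$ is of order $\lambda\sqrt{\eta T/m}$ times the following factor.

| Training loss | Activation | Factor |
|---|---|---|
| convex | smooth | $\sqrt{NP}$ |
| convex | $\gamma$-Hölder derivative | $N^{1-\gamma/2}P^{(3-\gamma)/4}$ |
| convex | Lipschitz | $NP^{3/4}$ |
| smooth, nonconvex | smooth | $N\sqrt P$ |

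The proof uses the features only through the bound $\sum_n\|a_{np}\|^2\le N\lambda^2$. If $\|\mathbf X\|_F\le1$, we may therefore replace $\lambda$ by $\lambda/\sqrt N$. In the first row, graph size then appears only in the $1/m$ term.

### 3.3 Optimality of the Guarantee

The lower bound uses one fixed pair of smooth losses:
$$\ell(a,y)=1-ya,\qquad \phi(a,y)=\frac12-\frac{\Psi(ya)}{2\pi},\qquad \Psi(a)=\int_0^12(1-\omega)\frac{\sin\omega a}{\omega}\,d\omega ,$$
where $y=\pm1$. The function $\Psi$ is odd, $\Psi'(a)=2(1-\cos a)/a^2\in[0,1]$, and $\Psi(\infty)=\pi$. Thus $\phi$ is a sigmoid-shaped margin loss satisfying (A3), and (A2) holds with $\mu=0$.

**Theorem 3 (Universal Graph Encoder Lower Bound).** *There are absolute constants $c_0,c_1>0$ with the following property. Let $\gamma\in[0,1]$, $N,P\ge1$ and $\eta,\lambda>0$. Put $\chi=N^{-\gamma}P^{(1-\gamma)/2}$ and $\Lambda=\min\{\log m,\,1/(1-\gamma)\}$. Suppose that*
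$$T\ge c_0m,\qquad m\ge c_0P,\qquad \chi\tau\ge c_0P\Lambda .$$
*Then there are a dimension $d$, an activation satisfying (A1) with $\nu=1$, an initialization, and a distribution of i.i.d. samples for which*
$$\mathbf E[R-R_{emp}]\ge c_1\min\left\{1,\ \frac\tau m+\sqrt{\frac{\chi\tau}{\Lambda m}}\right\}.$$

**Remarks**: In this range, for each fixed $\gamma<1$, Theorems 2 and 3 show that the worst-case expected gap with $\mu=0$, $\nu=1$ is
$$\Theta\left(\min\left\{1,\ \frac{\eta T\lambda^2N^2P}{m}+\lambda N^{1-\gamma/2}P^{(3-\gamma)/4}\sqrt{\frac{\eta T}{m}}\right\}\right).$$
In the construction, each weight amplifies one small fluctuation of the training set. The $P$ moments contribute with independent signs, so each needs an output of only about $P^{-1/2}$. This is the source of the unusual power of $P$.

## 4 Discussion

**How much is gained over the earlier bounds?**

The quantity (1) is at least $\tau/\sqrt m$. Hence, under the hypotheses of [1] and for $\delta\le1/2$, Theorem 2 is never worse than that guarantee by more than a constant. For an example, take $T=m$, $\eta=1/(B^2\sqrt T)$, cross-entropy training and a tanh activation. Then $\tau/\sqrt m=1$, so both (1) and uniform convergence over the reachable ball are vacuous. Theorem 2 gives $O(m^{-1/2}+N^{-1/2}m^{-1/4})$.

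**Could a better stability estimate give the same result?**

Not by the route of [1]. The uniform stability coefficient bounds the expected gap, so on the instances of Theorem 3 it is at least of order $m^{-1/2}$. The argument of [1] multiplies this coefficient by $\sqrt m$.

**What does the bound say about transfer learning?**

Theorem 2 applies when one encoder is trained on the union of several datasets with a common feature dimension, with $m$ their total size. It controls the pooled risk. It does not assert that pooling helps each individual dataset.

**What remains open?**

For $\gamma=1$ our bounds differ by $\sqrt{\log m}$. The lower bound constructs its activation, initialization and dimension, and its constants are large. A particular activation, a small $d$ or a very short run may permit better bounds. Like Theorem 3 of [1], our results concern a single layer.

## 5 Conclusions

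We replaced the exponential guarantee for the single-layer universal graph encoder by a dimension-free polynomial one. For convex training losses, its exponents in graph size, number of moments, filter norm and training time are optimal. The smoothness of the activation determines how much sum pooling costs.

# Appendix

Besides the inequalities of Chebyshev, Hoeffding, Kolmogorov and Doob, we use two standard facts [19]. The first is the entropy inequality: for $\mathbb Q$-integrable $F$,
$$\mathbf E_{\mathbb Q}F\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbf E_{\mathbb P}e^F. \tag{4}$$
The second concerns a function $F$ of at most $k$ independent signs that changes by at most 2 when one sign is flipped. For all $c>0$,
$$\log\mathbf Ee^{c(F-\mathbf EF)}\le c^2k/2. \tag{5}$$

## A Proof of Theorem 1

We begin with a Gaussian linearization, as in [20].

**Lemma 1 (Quadratic Forms of Signs).** *If $W\succeq0$, $\|W\|_2\le w$ and $\epsilon$ is a uniform sign vector, then $\mathbf E\exp(\epsilon^\top W\epsilon/(4w))\le\exp(\operatorname{tr}W/(2w))$.*

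**Proof**: For a standard Gaussian vector $G$, the left side equals $\mathbf E\exp(\langle W^{1/2}G,\epsilon\rangle/\sqrt{2w})$. Since $\cosh x\le e^{x^2/2}$, this is at most
$$\mathbf E\exp\big(G^\top WG/(4w)\big)=\prod_j\big(1-w_j/(2w)\big)^{-1/2},$$
where the $w_j$ are the eigenvalues of $W$. Finally, $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. ∎

**Proof Part I (the two laws)**: Increase $\rho$ so that $\eta T\rho=K$, and put $\kappa=32K/T\le1/4$. Define
$$\bar D_i(u)=\frac{D(u,z_i^-)+D(u,z_i^+)}2,\qquad \xi_i(u)=\frac{D(u,z_i^-)-D(u,z_i^+)}2 .$$
Both have norm at most $B$, and $D(u,z_i^{\epsilon_i})=\bar D_i(u)-\epsilon_i\xi_i(u)$. Set
$$\Gamma(u)=\frac1m\sum_j\xi_j(u)\xi_j(u)^\top,\qquad \Sigma_i(u)=\frac{M(u,z_i^+)+M(u,z_i^-)}{4\rho}+\frac{\xi_i(u)\xi_i(u)^\top+\Gamma(u)}{4B^2}.$$
Then $\Sigma_i(u)\succeq0$ and $\operatorname{tr}\Sigma_i(u)\le1$. Given vectors $w_t$, define
$$u^0=\theta^0,\qquad u^{t+1}=u^t-\eta\bar D_{i_t}(u^t)+\Sigma_t^{1/2}w_t,\qquad \Sigma_t=\Sigma_{i_t}(u^t),$$
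and take $u=u^T$. Write $\Delta_t=\theta^t-u^t$, $q_t=\Delta_t^\top\Sigma_t\Delta_t$ and $\Gamma_t=\Gamma(u^t)$.

Let the $G_t$ be independent standard Gaussian vectors, independent of $(\epsilon,I)$. Under $\mathbb Q$, draw $(\epsilon,I)$ uniformly from $E$ and set
$$w_t=\kappa\Sigma_t^{1/2}\Delta_t+\sqrt\kappa\,r_tG_t,\qquad r_t^2=\mathbf E_{\mathbb Q}q_t+\eta^2B^2.$$
This defines the deterministic numbers $r_t>0$ recursively, and all second moments are finite by induction.

Under $\mathbb P$, draw $(\epsilon,I)$ uniformly from all pairs and set $w_t=\sqrt\kappa\,r_tG_t$ with the same $r_t$. The sequence $(u^t)$ is a function of $I$ and $(w_t)$. Hence, under $\mathbb P$, the signs $\epsilon$ are independent of $(I,(u^t))$.

The chain rule for relative entropy, applied to $(\epsilon,I,w_0,\dots,w_{T-1})$, gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le K+\sum_t\frac{\kappa^2\,\mathbf E_{\mathbb Q}q_t}{2\kappa r_t^2}\le K+\frac{\kappa T}2=17K.$$
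Passing to the laws of $(\epsilon,I,u)$ cannot increase this.

**Proof Part II (one step)**: From here on, unmarked expectations are under $\mathbb Q$. Let $d_t=D(\theta^t,z_{i_t}^{\epsilon_{i_t}})-\bar D_{i_t}(u^t)$, so that $\|d_t\|\le2B$ and
$$\Delta_{t+1}=\Delta_t-\kappa\Sigma_t\Delta_t-\eta d_t-\sqrt\kappa\,r_t\Sigma_t^{1/2}G_t.$$
Using $\|\Sigma_t\Delta_t\|^2\le q_t$ and $\operatorname{tr}\Sigma_t\le1$, we get
$$\mathbf E\|\Delta_{t+1}\|^2\le\mathbf E\big[\|\Delta_t\|^2-2\kappa q_t-2\eta\langle\Delta_t,d_t\rangle+2\kappa^2q_t\big]+8\eta^2B^2+\kappa r_t^2.$$
Put $X_t=\epsilon_{i_t}\langle\Delta_t,\xi_{i_t}(u^t)\rangle$. By (3), $-\langle\Delta_t,d_t\rangle\le4\rho q_t+\zeta+X_t$. Since $8\eta\rho=\kappa/4$ and $\kappa\le1/4$,
$$\mathbf E\|\Delta_{t+1}\|^2\le\mathbf E\Big[\|\Delta_t\|^2-\frac\kappa4q_t+2\eta X_t\Big]+9\eta^2B^2+2\eta\zeta. \tag{6}$$

**Proof Part III (the sampling terms)**: Let $\bar X_t=\frac1m\sum_j\epsilon_j\langle\Delta_t,\xi_j(u^t)\rangle$. Under $\mathbb P$, given $\epsilon$ and $(i_s,w_s)_{s<t}$, the variable $X_t$ has mean $\bar X_t$ and second moment $\Delta_t^\top\Gamma_t\Delta_t$. Moreover,
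$$X_t^2+\Delta_t^\top\Gamma_t\Delta_t\le4B^2q_t .$$
The inequality $e^{x-x^2/2}\le1+x+x^2/2$ holds for all real $x$. It yields a self-normalized estimate in the style of [21]: for $c>0$ and $t'\le T$,
$$\mathbf E_{\mathbb P}\exp\sum_{t<t'}\Big[c(X_t-\bar X_t)-\frac{c^2}2\big(X_t^2+\Delta_t^\top\Gamma_t\Delta_t\big)\Big]\le1 .$$
Applying (4) with $c=K/(\eta TB^2)$ gives
$$2\eta\sum_{t<t'}\mathbf E(X_t-\bar X_t)\le\frac\kappa8\sum_{t<t'}\mathbf Eq_t+34\eta^2B^2T. \tag{7}$$

Next, fix $t$ and let $U$ have columns $\xi_j(u^t)$, so that $UU^\top=m\Gamma_t$. Put
$$H=\frac{\mathrm{Id}}{2T}+\frac{K}{TB^2}\Gamma_t,\qquad W=U^\top H^{-1}U .$$
Then $\operatorname{tr}W\le2TmB^2$ and $\|W\|_2\le TmB^2/K$. Under $\mathbb P$, the matrix $W$ is independent of $\epsilon$. Lemma 1 and (4) therefore give
$$\mathbf E\,\epsilon^\top W\epsilon\le2\cdot2TmB^2+4\cdot\frac{TmB^2}K\cdot17K=72\,TmB^2.$$
Since $2\eta\bar X_t=2\langle\Delta_t,\frac\eta mU\epsilon\rangle\le\Delta_t^\top H\Delta_t+\frac{\eta^2}{m^2}\epsilon^\top W\epsilon$, we obtain
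$$2\eta\,\mathbf E\bar X_t\le\frac{\mathbf E\|\Delta_t\|^2}{2T}+\frac\kappa8\mathbf Eq_t+\frac{72\eta^2B^2T}m. \tag{8}$$

Sum (6) over $t<t'$ and insert (7) and (8). The terms in $q_t$ cancel, leaving
$$\mathbf E\|\Delta_{t'}\|^2\le\frac12\max_{t\le T}\mathbf E\|\Delta_t\|^2+43\eta^2B^2T+\frac{72\eta^2B^2T^2}m+2\eta T\zeta.$$
Taking the maximum over $t'\le T$ and rearranging proves Theorem 1. ∎

## B Proof of Theorem 2

We first verify (3) and bound the complexity of the encoder around an arbitrary center. We then apply Theorem 1.

**Proof Part I (two properties of the encoder)**:

**Lemma 2 (Encoder Nonconvexity Bound).** *Condition (3) holds with $\rho=6\chi B^2$ and $\zeta=6\chi$.*

**Proof**: Fix $z$ and write
$$\Delta=\theta-u,\quad x_{np}=\langle a_{np},\Delta_p\rangle,\quad \mathcal E=\nu\sum_{n,p}|x_{np}|^{1+\gamma},\quad s=f(z,\theta)-f(z,u),\quad s_0=\langle\nabla f(z,u),\Delta\rangle .$$
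By (A1), both $s_0$ and $\langle\nabla f(z,\theta),\Delta\rangle$ lie within $\mathcal E$ of $s$. By (A2),
$$\langle D(\theta,z)-D(u,z),\Delta\rangle\ge-\min\{\mu s^2,2|s|\}-2\mathcal E\ge-4\mu s_0^2-6\mathcal E,$$
where the last step uses $|s|\le2\max\{|s_0|,\mathcal E\}$.

For every $r>0$ we have $|x|^{1+\gamma}\le r^{\gamma-1}x^2+r^{1+\gamma}$. Choose $r=1/(N\sqrt P)$, and let $M(u,z)$ be the matrix of the quadratic form
$$\Delta\mapsto4\mu s_0^2+6\nu r^{\gamma-1}\sum_{n,p}x_{np}^2 .$$
By (2), its trace is at most $4\mu B^2+6\nu r^{\gamma-1}PN\lambda^2\le6\chi B^2$. The remaining slack is at most $6\nu NPr^{1+\gamma}\le6\chi$. ∎

**Lemma 3 (Encoder Local Complexity Bound).** *For any at most $k$ samples, any $u$, any $b>0$ and uniform signs $\epsilon_i$,*
$$\mathbf E\sup_\theta\Big[\sum_i\epsilon_i\phi(f(z_i,\theta),y_i)-b\|\theta-u\|^2\Big]\le\frac{kB^2}{2b}.$$

**Proof**: We use Maurer's comparison argument [22]. Suppose a random function $V$ has the same law as $-V$, and $|h(\theta)-h(\theta')|\le\mathbf E|V(\theta)-V(\theta')|$. Then, for any function $F$ and one uniform sign $\epsilon$,
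$$\begin{aligned}2\,\mathbf E\sup(F+\epsilon h)&=\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+h(\theta)-h(\theta')\big]\\&\le\mathbf E\sup_{\theta,\theta'}\big[F(\theta)+F(\theta')+|V(\theta)-V(\theta')|\big]=2\,\mathbf E\sup(F+V).\end{aligned}$$

Apply this to one index at a time, conditioning on the others, with $V=\epsilon_if(z_i,\cdot)$. This removes $\phi$. The supremum then splits into $P$ suprema, one over each $v=\theta_p-u_p$.

In the $p$-th supremum, apply the comparison again with
$$h(v)=\sum_n\sigma(\langle a_{inp},u_p+v\rangle),\qquad V(v)=\sqrt{\pi N/2}\,\sum_nG_{in}\langle a_{inp},v\rangle,$$
where $a_{inp}$ is the vector $a_{np}$ of sample $i$ and the $G_{in}$ are independent standard Gaussians. The hypothesis follows from Cauchy–Schwarz. Since $\sup_v[\langle x,v\rangle-b\|v\|^2]=\|x\|^2/(4b)$, the total is at most
$$\frac{\pi N}{8b}\sum_{i,n,p}\|a_{inp}\|^2\le\frac{\pi kB^2}{8b}\le\frac{kB^2}{2b}.\qquad∎$$

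**Proof Part II (paired samples)**: Put $K=6\chi\tau+\log(6/\delta)\ge1$ and $k=\min\{m,T\}$. Draw $z_i^+,z_i^-\sim\mathcal D_i$ independently, and condition on them and on $\theta^0$. Train on $(z_i^{\epsilon_i})_i$ with uniform signs $\epsilon$, and let $R'$ be the average loss on the other $m$ samples. Then
$$m(R'-R_{emp})=\sum_i\epsilon_i\psi_i(\theta^T),\qquad \psi_i(\theta)=\phi(f(z_i^-,\theta),y_i^-)-\phi(f(z_i^+,\theta),y_i^+)\in[-1,1].$$
Let $J$ be the set of indices occurring in $I$, so that $|J|\le k$. We claim that the event
$$E=\Big\{\sum_{i\in J}\epsilon_i\psi_i(\theta^T)>43\tau+12\sqrt{kK}\Big\}$$
has probability less than $e^{-K}$.

If $K>T/128$, then $k\le\sqrt{kT}<12\sqrt{kK}$ and $E$ is empty. Otherwise, suppose the claim fails. By Lemma 2, Theorem 1 applies and gives $\mathbb P,\mathbb Q,u$ with
$$B^2\,\mathbf E_{\mathbb Q}\|\theta^T-u\|^2\le230\tau^2/k+4K .$$
For $b>0$ define
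$$\Omega=\sup_\theta\Big[\sum_{i\in J}\epsilon_i\psi_i(\theta)-2b\|\theta-u\|^2\Big].$$
Under $\mathbb P$ and given $(I,u)$, Lemma 3 applied to the two halves of $\psi_i$ shows that $\Omega$ has mean at most $kB^2/b$. Flipping one sign changes $\Omega$ by at most 2. Combining (4) and (5) and optimizing $c$ gives $\mathbf E_{\mathbb Q}\Omega\le kB^2/b+\sqrt{34kK}$. Therefore
$$\mathbf E_{\mathbb Q}\sum_{i\in J}\epsilon_i\psi_i(\theta^T)\le\frac{kB^2}b+2b\,\mathbf E_{\mathbb Q}\|\theta^T-u\|^2+\sqrt{34kK}.$$
The infimum of the right side over $b$ is at most
$$\sqrt{1840\tau^2+32kK}+\sqrt{34kK}<43\tau+12\sqrt{kK}.$$
This contradicts $\mathbb Q(E)=1$ and proves the claim.

Given $I$ and $(\epsilon_i)_{i\in J}$, the point $\theta^T$ is fixed. By Hoeffding's inequality, the sum over $i\notin J$ exceeds $\sqrt{2mK}$ with probability at most $e^{-K}$. Thus
$$\Pr\Big(R'-R_{emp}>\frac{43\tau}m+(12+\sqrt2)\sqrt{K/m}\Big)\le2e^{-K}.$$

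**Proof Part III (population risk)**: Remove the conditioning on the pairs. Given the training set and the run of SGD, $R'$ has mean $R$ and variance at most $1/(4m)$. So $R'\ge R-m^{-1/2}$ with conditional probability at least $3/4$. It follows that
$$\Pr\big(R-R_{emp}>43\tau/m+15\sqrt{K/m}\big)\le\tfrac83e^{-K}.$$
The same argument applies to $1-\phi$. Since $\frac{16}3e^{-K}\le\delta$, the first statement follows.

For the second statement, let
$$Y=\frac{\sqrt m}{15}\Big(|R-R_{emp}|-\frac{43\tau}m-15\sqrt{6\chi\tau/m}\Big)_+ .$$
The first statement gives $\Pr(Y>y)\le6e^{-y^2}$, and hence $\mathbf Ee^{Y^2/2}\le7$. By the inequalities of Jensen and Markov, $\mathbf E_{\rm sgd}Y\le\sqrt{2\log(7/\delta)}$ with probability at least $1-\delta$ over the data. This proves Theorem 2. ∎

## C Proof of Theorem 3

Fix any $N$-node graph and filter with $\|g(\mathbf L)\|_2=\lambda$ and $g(\mathbf L)\mathbf 1=\lambda\mathbf 1$. One example is a regular graph with the filter of [1] scaled by $\lambda/2$. Another is an edgeless graph with filter $\lambda\,\mathrm{Id}$. All labels will be $y=1$. Put
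$$h=\frac{\eta N\lambda^2}{16},\qquad\text{so that}\qquad hT=\frac{\tau}{16PN}.$$

**Lemma 4 (Realizing Coordinate Dynamics).** *Let $\alpha$ range over a finite set of types. For each $\alpha$ and $p\le P$, let $F_{\alpha p}$ be an indefinite integral of a function $F'_{\alpha p}$ with $|F'_{\alpha p}|\le1$ and $|F'_{\alpha p}(v)-F'_{\alpha p}(v')|\le2|v-v'|^\gamma$. For every $d$, there are an activation satisfying (A1) with $\nu=1$, an initialization, and samples $z_{\alpha j}$, $j\le d$, with the following property. In the coordinates $v_{pj}=\lambda(\theta_{pj}-\theta^0_{pj})$, throughout training,*
$$f(z_{\alpha j},\theta)=\frac N{16}\sum_pF_{\alpha p}(v_{pj}).$$
*An SGD step on $z_{\alpha j}$ adds $hF'_{\alpha p}(v_{pj})$ to $v_{pj}$ for each $p$, and changes nothing else.*

**Proof**: Choose distinct numbers $x_\alpha\in[2^{-1/P},1]$. Give every node of $z_{\alpha j}$ the feature $x_\alpha\mathbf e_j$, so that $a_{np}=\lambda x_\alpha^p\mathbf e_j$. Initialize $\lambda\theta^0_{pj}=3^pA$, where $A$ is large.

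The numbers $3^px_\alpha^p$ are all distinct. Hence the intervals
$$\{x_\alpha^p(3^pA+v):|v|\le1+hT\}$$
become disjoint and arbitrarily far apart as $A$ grows. Each has length at least one. On them, define $\sigma(x_\alpha^p(3^pA+v))=F_{\alpha p}(v)/16$. Since $x_\alpha^p\ge1/2$, on each interval $|\sigma'|\le1/8$ and $\sigma'$ has $\gamma$-Hölder constant at most $1/2$.

Extend $\sigma'$ across each gap by a continuous piecewise linear function with magnitude at most $1/8$ and slopes at most $1/2$ in absolute value. When the gap is long enough, we can match both endpoint values and the required integral. Extend $\sigma'$ by constants on the two unbounded pieces.

A segment of length at most one contains at most one junction in its interior, so its endpoints satisfy $|\sigma'(a)-\sigma'(b)|\le|a-b|^\gamma$. For longer segments this follows from $|\sigma'|\le1/8$. Integrating gives (A1). The formulas for $f$ and the update hold whenever $|v_{pj}|\le hT$, and each step moves $v_{pj}$ by at most $h$. ∎

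**Proof Part I (the term $\tau/m$)**: Use two types $\alpha=\pm1$ with $F_{\alpha p}(v)=\alpha v$. Draw $\alpha$ and $j\le d$ independently and uniformly. Since $\Psi$ is odd, $R=1/2$.

Condition on the event that the $m$ training samples have distinct coordinates $j$. If SGD visits sample $i$ exactly $T_i$ times, then $f(z_i,\theta^T)=\tau T_i/(256T)$. For $T\ge8m$, Chebyshev's inequality gives $T_i\ge T/(2m)$ with probability at least $1/2$. Also $\Psi(a)\ge\frac12\min\{a,1\}$ for $a\ge0$. The conditional expected gap is therefore at least $\frac1{8\pi}\min\{1,\tau/(512m)\}$. The conditioning event has probability tending to one as $d\to\infty$, so for large $d$,
$$\mathbf E[R-R_{emp}]\ge\frac1{16\pi}\min\Big\{1,\frac{\tau}{512m}\Big\}. \tag{9}$$

**Proof Part II (construction for the second term)**: Fix $c=10^{-5}$ and take $c_0$ sufficiently large in terms of $c$. Let
$$d=\left\lfloor\frac{\min\{m,\chi\tau/\Lambda\}}{c_0P}\right\rfloor\ge1.$$
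In view of (9), it suffices to find an instance whose expected gap is at least a constant times $\sqrt{Pd/m}$. If $\tau>c\sqrt{Pdm}$, then (9) already provides one. So assume $\tau\le c\sqrt{Pdm}$, and define
$$n=\frac m{2d}\ge P,\qquad \beta=\frac{T\sqrt n}m\ge1,\qquad v_*=\frac c{N\sqrt P},\qquad r=\frac{c\,h\beta}6 .$$
Then $h\beta/v_*=\tau/(16c\sqrt{2Pdm})$. Also $Pd\le\chi\tau\le\sqrt P\,\tau$, so $\tau\ge\sqrt P\,d$. Substituting gives
$$h\le h\beta\le v_*,\qquad 4\le\frac{v_*}r\le96\sqrt{\frac{2m}d}\le\frac m{2d},\qquad \frac{v_*^{1-\gamma}}h\le\frac{16PT}{\chi\tau}. \tag{10}$$

Draw $j\le d$ uniformly, and independently choose one of two kinds of sample with equal probability.

- A *signal* has a uniform type $\epsilon\in\{\pm1\}^P$, with $F_{\epsilon p}(v)=\epsilon_pv$.
- An *amplifier* has $F_p=V$ for all $p$, where, with the convention $0^0=0$,
$$V'(v)=\operatorname{sgn}(v)\,\big(\min\{|v|-r,\ 3v_*-|v|\}\big)_+^{\gamma}.$$

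These functions satisfy the hypotheses of Lemma 4. We have $V\ge V(0)$, and the constant $V(0)$ does not affect training. Taking it large makes the loss $\phi$ on amplifiers uniformly as small as we wish. On fresh signals the mean loss is $1/2$ by symmetry. Up to an arbitrarily small error, we therefore have
$$\mathbf E[R-R_{emp}]=\frac1{2\pi m}\,\mathbf E\sum_{i\text{ signal}}\Psi(f(z_i,\theta^T)). \tag{11}$$

**Proof Part III (one weight)**: Fix $j$ and $p$, and write $v_t$ for the value of $v_{pj}$ at time $t$. Let $n'$ be the number of training signals on coordinate $j$, and let $Z$ be the sum of their signs $\epsilon_{ip}$. Then $\mathbf En'=\mathbf EZ^2=n$, $\mathbf En'^2\le2n^2$ and $\mathbf EZ^4\le4n^2$. Hölder's inequality gives $\mathbf E|Z|\ge\sqrt n/2$.

Decompose $v_t=hS_t+A_t$. Here $S_t$ sums the signs met at signal steps on coordinate $j$ before time $t$, and $A_t$ sums the amplifier increments. Given the data, $S_t-tZ/m$ is a martingale whose final variance is at most $Tn'/m$.

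*Size of $v_T$.* The amplifier is inactive when $|v|>3v_*$. Considering the last time at which $|v_t|\le3v_*$, and using $h\le v_*$, we get
$$|v_T|\le4v_*+2h\max_t|S_t|.$$
Doob's inequality gives
$$\mathbf E[\max_tS_t^2\mid n']\le2T^2n'/m^2+8Tn'/m\le4\beta^2n'/n .$$
By (10), $\mathbf E[v_T^2\mid n']\le32v_*^2(1+n'/n)$. Consequently,
$$\mathbf Ev_T^2\le64v_*^2,\qquad \mathbf E[\sqrt{n'}\,v_T^2]\le96\sqrt n\,v_*^2. \tag{12}$$

*Sign of $v_T$.* Let $\mathcal A$ be the event that both of the following hold:

- $\max_t|S_t-tZ/m|\le c\beta/6$;
- at least $T/(24d)$ amplifier steps on coordinate $j$ occur at times $t\ge T/2$.

Apply Kolmogorov's inequality to the first condition. For the second, Chebyshev's inequality shows that there are at least $n/2$ such amplifiers in the training set, except with probability $8d/m$. In that case the number of steps is binomial with mean at least $T/(12d)$, and we apply Chebyshev's inequality again. This gives
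$$\Pr(\mathcal A^c)\le\frac{36m}{c^2T}+\frac{8d}m+\frac{48d}T\le\frac{c^2}2 .$$
We claim that
$$\operatorname{sgn}(Z)\,v_T\ge v_*/2\qquad\text{on }\mathcal A\cap\{|Z|\ge c\sqrt n\}. \tag{13}$$

By symmetry assume $Z>0$. Then $hS_t\ge-r$ for all $t$, and $hS_t\ge2r$ for $t\ge T/2$. Since $V'\ge0$ on $[-r,\infty)$, induction shows that $A_t$ is nonnegative and nondecreasing.

Suppose that $v_t<v_*$ for all $t\in[T/2,T]$. At those times $r+A_t\le v_t-r<v_*$, and each amplifier step raises $r+A_t$ by at least $h(r+A_t)^\gamma$. Passing from level $2^lr$ to level $2^{l+1}r$ thus takes at most $1+(2^lr)^{1-\gamma}/h$ such steps. To reach $v_*$ we need at most $H=\lceil\log_2(v_*/r)\rceil\le\log_2(m/d)$ doublings. By (10), the total number of amplifier steps needed is at most
$$H+\frac{v_*^{1-\gamma}}h\min\Big\{H,\frac2{1-\gamma}\Big\}\le\frac md+\frac{32P\Lambda T}{\chi\tau}\le\frac{33T}{c_0d}<\frac T{24d}.$$
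This is a contradiction, so $v_t\ge v_*$ for some $t$. Then $v_T\ge v_t+h(S_T-S_t)\ge v_*-2r\ge v_*/2$, which proves (13).

*Correlation with the data.* Fix $\omega\in(0,1]$ and put
$$w=\frac{\omega Nv_T}{16},\qquad w_*=\frac{\omega Nv_*}{16}=\frac{\omega c}{16\sqrt P}.$$
By (12), $\|w\|_{L^2}\le8w_*$. So the event $\mathcal A^c\cup\{|w|>1\}$ has probability at most $c^2$. Let $\mathcal B$ be its union with $\{|Z|<c\sqrt n\}$. The fourth-moment bound gives
$$\|Z\mathbf 1_{\mathcal B}\|_{L^2}\le(c+\sqrt{2c})\sqrt n.$$
Outside $\mathcal B$, (13) gives $Z\sin w\ge|Z|w_*/4$. On $\mathcal B$ we use $Z\sin w\ge-|Z||w|$. By Cauchy–Schwarz,
$$\mathbf E[Z\sin w]\ge\frac{w_*}4\mathbf E|Z|-9w_*\|Z\mathbf 1_{\mathcal B}\|_{L^2}\ge\frac{w_*\sqrt n}{16}. \tag{14}$$

**Proof Part IV (combining the moments)**: Keep $j$ and $\omega$ fixed, and write $w_p$ for the variable $w$ of moment $p$. For a training signal $i$ on coordinate $j$, we have $\omega f(z_i,\theta^T)=\sum_p\epsilon_{ip}w_p$.

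Let $\mathcal G$ record the coordinates and kinds of all samples, together with the SGD indices. Given $\mathcal G$, the pairs $((\epsilon_{ip})_i,w_p)$ are i.i.d. over $p$. Define
$$\kappa_0=\mathbf E[\cos w_1\mid\mathcal G],\qquad \kappa_i=\mathbf E[\epsilon_{i1}\sin w_1\mid\mathcal G],\qquad q=\mathbf E[w_1^2\mid\mathcal G].$$
Independence and Taylor's formula for the $P$-th power on the complex unit disc give
$$\mathbf E[\sin(\omega f(z_i,\theta^T))\mid\mathcal G]=\operatorname{Im}(\kappa_0+\mathrm i\kappa_i)^P\ge P\kappa_0^{P-1}\kappa_i-\tfrac12P^2\kappa_i^2.$$
The signs $\epsilon_{i1}$ are orthonormal given $\mathcal G$. So Bessel's inequality gives $\sum_i\kappa_i^2\le q$, and hence $|\sum_i\kappa_i|\le\sqrt{n'q}$. Also,
$$|1-\kappa_0^{P-1}|\le\min\{2,Pq/2\}\le\sqrt{Pq}.$$
Sum over the signals on coordinate $j$. Using (12), (14) and $n\ge P$, we obtain
$$\begin{aligned}\mathbf E\sum_i\sin(\omega f(z_i,\theta^T))&\ge P\,\mathbf E[Z\sin w]-P^{3/2}\,\mathbf E[\sqrt{n'}\,q]-\tfrac12P^2\,\mathbf Eq\\&\ge Pw_*\sqrt n\,\Big(\frac1{16}-128\sqrt P\,w_*\Big)\ \ge\ \frac{\omega c\sqrt{Pn}}{512}.\end{aligned}$$
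Integrate against $2(1-\omega)\,d\omega/\omega$ and sum over $j\le d$. The right side of (11) is then at least
$$\frac{c\,d\sqrt{Pn}}{1024\pi m}=\frac c{1024\pi}\sqrt{\frac{Pd}{2m}}.$$
Choosing the better of this instance and the one in (9) proves Theorem 3. ∎
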